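# Graph-based Semi-supervised Learning: Analyzing Pointwise Smoothness by Normalizing Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Graph-based Pointwise Smoothness (PGP), due to Fang, Chang and Lauw, comes with three guarantees: a unique solution, an error bound and a robustness bound. Its published analysis relies on the perturbation theory of Markov chains. In this paper, we replace that theory with a geometric series and the triangle inequality. The solution and robustness guarantees follow in full, with explicit constants. The error bound is false in general as printed. We prove it on exactly the instances where it is true, and on every instance once its parameter $\epsilon$ is added to the right-hand side. The correction follows from a stronger bound whose rate in the number of labels is sharp.

## 1. Introduction

Semi-supervised learning on a graph extends a few observed labels to many unlabeled points. Let $\mathcal X=\{x_1,\dots,x_N\}$ be the points, $\mathcal L$ an i.i.d. labeled sample, and $\mathcal U$ an independent i.i.d. unlabeled sample. For each class $y$, PGP (Fang et al., 2014) obtains the distribution $\pi=p(X\mid Y=y)$ from one constraint per point.

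We take the main theorem of that work to be its Propositions 3–5 together.

- *Solution.* A distribution obeying the constraints is stationary for an explicit Markov chain, and this chain has exactly one stationary distribution.
- *Error.* For each fixed $\epsilon\in(0,1)$, the estimate $\hat\pi$ computed from the samples satisfies
$$\mathbb E\|\hat\pi-\pi\|_1\le O\big((1-\lambda_1)^{|\mathcal U|}\big)+O\big(e^{-2\epsilon^2\lambda_2m}\big).\tag{1}$$
Here $\lambda_1,\lambda_2$ are constants and $m$ is a minimum label count (Sect. 3.2).
- *Robustness.* Changing each edge weight by a factor between $1/s$ and $s$ moves $\pi$ by $O(s^2-1)$.

**Difficulty: Early normalization.** The transition matrix of the chain depends nonlinearly on the labels, and its stationary distribution depends nonlinearly on the matrix. An analysis through the chain must carry each error across both steps.

**Our proposal.** We normalize only at the end. Up to a scalar, $\pi$ is a nonnegative *linear* function of the label probabilities. Its error is therefore at most twice a weighted average of their relative errors, and the variance of a binomial finishes the argument.

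**Our contributions.**

- We give short, self-contained proofs of the solution and robustness guarantees at full strength.
- We prove an error bound of order $m^{-1/2}$, which implies Eq. 1 with an added $\epsilon$.
- We determine exactly when Eq. 1 holds without this addition. It cannot be proved in general, as it already fails on three points.

## 2. Linear Framework

We recall the constraints (Sect. 2.1), and then derive the two inequalities on which the analysis rests (Sect. 2.2).

### 2.1. Probability Constraints

Vectors are rows, $\|\cdot\|$ is the $\ell_1$ norm, and a *distribution* is a nonnegative vector of norm one. We fix a class $y$ and omit it from subscripts.

**Graph.** Let $W$ be a nonnegative $N\times N$ matrix with row sums $Z_j>0$, and let $\alpha\in(0,1)$. We need neither symmetry nor connectivity.

**Labels.** Let $L$ index the points that occur in $\mathcal L$. Put $p_i=p(y\mid x_i)$ and $S=\{i\in L:p_i>0\}$. PGP is defined only if $S\ne\emptyset$, which we assume. Set

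$$b_i=\begin{cases}p_iZ_i&i\in L\\0&i\notin L,\end{cases}\qquad A_{ji}=\begin{cases}0&i\in L\\(1-\alpha)W_{ji}/Z_j&i\notin L,\end{cases}\qquad\theta=\frac b{\|b\|}.$$

**Constraints.** Eq. 11 and 13 of Fang et al. ask for a distribution $v$ with

$$v_i=\theta_i\sum_{k\in L}v_k\quad(i\in L),\qquad v_i=(vA)_i\quad(i\notin L).\tag{2}$$

In this notation, the transition matrix in their Eq. 14 is

$$P_{ji}=A_{ji}+r_j\theta_i,\qquad r_j=1-\sum_iA_{ji}=\frac{\sum_{k\in L}W_{jk}+\alpha\sum_{k\notin L}W_{jk}}{Z_j}.\tag{3}$$

Its entries are nonnegative and its rows sum to one.

### 2.2. Propagation and Normalization

**Propagation.** The matrix $A$ is nonnegative, with row sums at most $1-\alpha$. Hence

$$G=I+A+A^2+\cdots=(I-A)^{-1}$$

exists, is nonnegative, and has row sums $g_i\in[1,1/\alpha]$. For every vector $v$,

$$\|vG\|\le\sum_i|v_i|\,g_i\le\|v\|/\alpha,\tag{4}$$

and the first inequality is an equality if $v\ge0$.

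**Normalization.** Let $\pi,\pi'$ be distributions, and suppose $u=\|u\|\pi\neq0$ and $u'=\|u'\|\pi'$. We allow $u'=0$. The triangle inequality, applied to

$$\|u\|(\pi'-\pi)=(u'-u)+(\|u\|-\|u'\|)\pi',$$

gives

$$\|\pi'-\pi\|\le2\,\|u'-u\|/\|u\|.\tag{5}$$

## 3. Constraint-based Solution

We now solve the constraints in closed form, describe the estimator, and relate our approach to earlier work.

### 3.1. Solving the Constraints

The constraints and the stationarity equation both say that $v-vA$ is a multiple of $\theta$. This gives the first guarantee. (All proofs appear in the supplementary material after the references.)

**PROPOSITION 1 (SOLUTION):** Let $u=bG$ and $\pi=u/\|u\|$. Then $\pi$ is a distribution, and for any distribution $v$ the following are equivalent:

(a) $v$ satisfies Eq. 2;

(b) $vP=v$;

(c) $v=\pi$. ■

This contains both parts of Proposition 3 of Fang et al., and also shows that the constraints can always be met. The chain plays no further role. What matters below is that $G$ does not depend on the label probabilities.

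### 3.2. Solution Estimation

The estimator $\hat\pi$ solves Eq. 2 with $W$ and $p_i$ replaced by estimates, and is zero at unobserved points. When this recipe is undefined, for example because $y$ is never observed, $\hat\pi$ may be any distribution.

**Data sampling.** The estimated graph is built on the observed points. We use only that it equals $W$ when every point is observed. In PGP, $p(x_i)\propto Z_i$, so $\lambda_1=\min_ip(x_i)$ is positive. Any other positive marginal would serve equally well.

**Label sampling.** Eq. 1 involves $L$ and the number $m_i$ of labeled samples at each $x_i$. Expectations are therefore conditional on the locations of the labeled samples. The estimate $\hat p_i$ is the frequency of $y$ at $x_i$, so the variables $m_i\hat p_i\sim\mathrm{Binomial}(m_i,p_i)$ are independent of each other and of $\mathcal U$. We write

$$q=\min_{i\in S}p_i,\qquad\lambda_2=q^2,\qquad m=\min_{i\in S}m_i,\qquad\delta=N(1-\lambda_1)^{|\mathcal U|}.$$

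These are the $\lambda_1,\lambda_2,m$ of Eq. 1. Since $N\le1/\lambda_1$ is a constant, $\delta$ has the order of its first term.

### 3.3. Discussion: Comparison to Existing Proofs

The only earlier analysis of PGP that we know is that of Fang et al. We did not have access to its supplementary proofs, so we compare with the route described in its main text, which uses perturbation bounds for Markov chains (Seneta, 1993; Cho & Meyer, 2001). Such a route needs a perturbation theorem, a bound on the condition number of the chain, and a bound on the change in $P$, including the ratios $\theta_i$. We need none of the three. Our bounds on the expected error in Proposition 2 also need no exponential concentration inequality.

The individual tools are known. First, $P$ is a PageRank matrix, and the equivalence of (b) and (c) in Proposition 1 is the standard reduction of PageRank to a substochastic linear system (Del Corso et al., 2005; Gleich, 2015, Theorem 2.5). This is the closest earlier technique.

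Second, linearity of PageRank in its source vector was exploited by Jeh & Widom (2003), and stability bounds with a factor $1/\alpha$ go back to Ng et al. (2001) and Bianchini et al. (2005). Our robustness proof is the usual residual argument (Gleich, 2015, Aside 2.3). Eq. 5 is the classical inequality of Massera & Schäffer (1958).

Finally, similar closed forms are common in semi-supervised learning (Zhu et al., 2003; Zhou et al., 2003), and Klees et al. (2026) use one to study noisy labels for a different estimator. Our contribution is to apply these tools to PGP, and thereby to correct its error bound.

## 4. Theoretical Analysis

**Error in $\hat\pi$.** Once every point has been observed, sampling affects only $b$, in which $u=bG$ is linear.

**PROPOSITION 2 (ERROR):** For every instance and every $\epsilon\in(0,1)$:

(a) $\displaystyle\mathbb E\|\hat\pi-\pi\|\le2\delta+2\sqrt{\frac{1-q}{qm}}$;

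(b) $\mathbb E\|\hat\pi-\pi\|\le2\delta+15\,e^{-2\epsilon^2\lambda_2m}+\epsilon$;

(c) $\Pr\big(\|\hat\pi-\pi\|>2\epsilon\big)\le\delta+2|S|\,e^{-2\epsilon^2\lambda_2m}$. ■

Part (a) is the main estimate. Its label term depends only on $q$ and $m$, with no factor for $\alpha$, the graph or the number of labeled points. Parts (b) and (c) are two repairs of Eq. 1, each keeping both of its exponential rates. One adds $\epsilon$ to the bound, and the other replaces the expectation by a tail probability.

**Robustness of $\pi$.** A change in the graph affects both $b$ and $A$. The identity $u=b+uA$ lets us bound the two effects at once.

**PROPOSITION 3 (ROBUSTNESS):** Let $s>1$, and let $\tilde\pi$ be the solution for a matrix $\tilde W$ with $W_{ij}/s\le\tilde W_{ij}\le sW_{ij}$ for all $i,j$. Then

$$\|\tilde\pi-\pi\|\le2(s^2-1)/\alpha.\qquad■$$

This is Proposition 5 of Fang et al., with a constant that is uniform over graphs and labels.

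## 5. Evaluation of the Exponential Bound

We now show that Eq. 1 does need a repair.

**Toy problem.** Take three equidistant points, so that all off-diagonal affinities are equal and $W_{ii}=0$. Let $\alpha=1/3$, $L=\{1,2\}$, $m_1=m_2=m$, and $(p_1,p_2,p_3)=(1,\frac12,\frac12)$. The true class-conditional distribution is $\pi=(\frac12,\frac14,\frac14)$, and it satisfies Eq. 2. Whenever all three points are observed,

$$\hat\pi=\Big(\frac3{4(1+\hat p_2)},\ \frac{3\hat p_2}{4(1+\hat p_2)},\ \frac14\Big),\qquad\|\hat\pi-\pi\|=\frac{|\hat p_2-\frac12|}{1+\hat p_2}.$$

For odd $m$ we have $|\hat p_2-\frac12|\ge\frac1{2m}$, so this error is at least $\frac1{4m}$ whatever labels are drawn. With $|\mathcal U|=m\to\infty$, all points are observed with probability tending to one. Yet Eq. 1 would make the expected error exponentially small in $m$.

**General case.** The same failure occurs in all but two situations.

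**PROPOSITION 4 (SHARPNESS):** Fix $W$, $\alpha$, $L$ and the data distribution.

(a) If $q=1$ or $|S|=1$, then Eq. 1 holds. For every $\epsilon\in(0,1)$,
$$\mathbb E\|\hat\pi-\pi\|\le2\delta+2e^{-2\epsilon^2\lambda_2m}.$$

(b) Otherwise, there is $c>0$ such that $\mathbb E\|\hat\pi-\pi\|\ge c/\sqrt m$ whenever all $m_i$ equal $m$, and $m$ and $|\mathcal U|$ are large enough. Hence Eq. 1 fails for every $\epsilon$, even if its hidden constants depend on $\epsilon$ and on the instance. ■

Thus the printed bound holds precisely when membership in class $y$ is noiseless on the labeled points, or only one labeled point can produce $y$. In all other cases, the rate $m^{-1/2}$ of Proposition 2(a) is exact.

## 6. Conclusion

We analyzed PGP through the unnormalized vector $bG$. Two elementary inequalities then replace Markov chain perturbation theory, and the solution and robustness guarantees follow in full. The same argument gives the correct rate for the label error, which shows both where the printed exponential bound fails and how to repair it.

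## Supplementary Material

### A. Proofs of the Three Guarantees

**Proof of Proposition 1.** The vector $vA$ vanishes on $L$, and $\theta$ vanishes off $L$. So (a) is the equation

$$v-vA=c\,\theta\tag{6}$$

with $c=\sum_{k\in L}v_k$. By Eq. 3, (b) is the same equation with $c=\sum_jv_jr_j$.

Conversely, suppose Eq. 6 holds for some scalar $c$. Summing its coordinates over $L$ gives the first value of $c$, and summing all of them gives the second. Thus (a) and (b) are each equivalent to $v=c\,\theta G$ for some $c$. Since $\theta G=u/\|b\|$ is nonnegative and nonzero, exactly one distribution has this form, namely $\pi$. ■

**Proof of Proposition 2(a, b).** Let $B$ be the event that some point is missing from $\mathcal U$. A union bound gives $\Pr(B)\le\delta$.

Outside $B$, the estimator uses the true $W$. Let $\hat b$ be $b$ with $\hat p_i$ in place of $p_i$. It vanishes off $S$ almost surely. By Proposition 1, $\hat bG=\|\hat bG\|\hat\pi$, and this also holds if $\hat b=0$. Eq. 5 and 4 give

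$$\|\hat\pi-\pi\|\le\frac{2\|(\hat b-b)G\|}{\|bG\|}\le2\sum_{i\in S}w_i\Big|\frac{\hat p_i}{p_i}-1\Big|,\qquad w_i=\frac{b_ig_i}{\sum_kb_kg_k}.\tag{7}$$

The weights $w_i$ are nonrandom and sum to one. By Cauchy–Schwarz and the binomial variance,

$$\mathbb E\Big|\frac{\hat p_i}{p_i}-1\Big|\le\sqrt{\frac{1-p_i}{p_im_i}}\le\sqrt{\frac{1-q}{qm}}.$$

On $B$ the error is at most $2$, as it is for any two distributions. Taking expectations proves (a).

For (b), the last term of (a) is at most $1/\sqrt{\lambda_2m}$, because $q(1-q)\le\frac14$. If $\epsilon^2\lambda_2m\ge1$, this is at most $\epsilon$. Otherwise $15e^{-2\epsilon^2\lambda_2m}>15e^{-2}>2$, and (b) is trivial. ■

**Proof of Proposition 3.** Tildes denote quantities built from $\tilde W$. Since $Z_j/s\le\tilde Z_j\le sZ_j$, each entry of $b$ and $A$ changes by a factor in $[s^{-2},s^2]$. Hence $|\tilde b-b|\le(s^2-1)b$ and $|\tilde A-A|\le(s^2-1)A$ entrywise. Subtracting $u=b+uA$ from $\tilde u=\tilde b+\tilde u\tilde A$ gives

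$$(\tilde u-u)(I-\tilde A)=(\tilde b-b)+u(\tilde A-A).$$

The right-hand side is bounded entrywise in absolute value by $(s^2-1)(b+uA)=(s^2-1)u$. Multiplying by $\tilde G$ and using Eq. 4, we get $\|\tilde u-u\|\le(s^2-1)\|u\|/\alpha$. Now apply Eq. 5. ■

### B. Proofs of the Tail Bound and Sharpness

Section A does not depend on this section. Here we use two classical facts about the mean $\hat p$ of $k$ independent Bernoulli$(p)$ variables.

- *Hoeffding (1963).* For $t>0$, each of $\Pr(\hat p-p\ge t)$ and $\Pr(\hat p-p\le-t)$ is at most $e^{-2kt^2}$.
- *De Moivre–Laplace.* For $0<p<1$, the variable $\sqrt k(\hat p-p)$ converges in distribution to $\mathcal N(0,p(1-p))$ as $k\to\infty$.

**Proof of Proposition 2(c).** By Eq. 7, an error above $2\epsilon$ requires either $B$, or $|\hat p_i-p_i|>\epsilon p_i$ for some $i\in S$. By Hoeffding's inequality, each event of the latter kind has probability at most $2e^{-2\epsilon^2\lambda_2m}$. A union bound completes the proof. ■

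**Proof of Proposition 4.** (a) If $q=1$, use Proposition 2(a). If $S=\{i\}$, then outside $B$ the vector $\hat b$ is a multiple of $b$, so $\hat\pi=\pi$ unless $\hat p_i=0$. Hoeffding's inequality with $t=q$ gives $\Pr(\hat p_i=0)\le e^{-2\lambda_2m}$. The error never exceeds $2$ and $\epsilon<1$, so the claim follows.

(b) Choose distinct $i,j\in S$ with $p_j<1$. Since $uA$ vanishes on $L$, we have $\pi_k=b_k/\|u\|$ for $k\in L$. Outside $B$, Eq. 2 gives $\hat b_i\hat\pi_j=\hat b_j\hat\pi_i$, which also holds if $\hat b=0$. Therefore, outside $B$,

$$\frac{Z_iZ_j}{\|u\|}\,|\hat p_ip_j-\hat p_jp_i|=\big|\hat b_i(\pi_j-\hat\pi_j)-\hat b_j(\pi_i-\hat\pi_i)\big|\le\max(Z_i,Z_j)\,\|\hat\pi-\pi\|.$$

The event $B$ and the variables $\hat p_i,\hat p_j$ are independent. Averaging first over $\hat p_i$ and applying Jensen's inequality, we obtain

$$\mathbb E\|\hat\pi-\pi\|\ge(1-\delta)\,\frac{\min(Z_i,Z_j)}{\|u\|}\,p_i\;\mathbb E|\hat p_j-p_j|.$$

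For large $|\mathcal U|$ we have $\delta\le\frac12$. Also,

$$\sqrt m\;\mathbb E|\hat p_j-p_j|\ge\Pr\big(\sqrt m\,|\hat p_j-p_j|\ge1\big),$$

and the right-hand side has a positive limit by de Moivre–Laplace. This gives the lower bound $c/\sqrt m$. Along $|\mathcal U|=m\to\infty$, the right-hand side of Eq. 1 decays exponentially, so Eq. 1 fails. ■
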